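\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\ROP}{\mathcal{R}_{\mathrm{OP}}}
\newcommand{\RIT}{\mathcal{R}_{\mathrm{IT}}}
\newcommand{\RCRNG}{\mathcal{R}_{\mathrm{CRNG}}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\rank}{rank}
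\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{Distributed Source Coding with a Prescribed Error Probability:\\
A General Formula and the Possible Sections\\ for Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies the distributed source coding problem of Jana and Blahut
at an arbitrary error probability $\e\in[0,1)$.
For general sources with countable alphabets, the rate-distortion region is
characterized by entropy densities, which extends Muramatsu's theorem for $\e=0$.
The main result concerns the dependence on $\e$ for memoryless sources with
finite alphabets, where the number of encoders is unrestricted and the
distortion may depend on all sources.
A section of the region, obtained by fixing the distortion levels and some of
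the rates, is monotone and obeys a time-sharing law in which success
probabilities multiply.
Conversely, every family generated under these two laws by finitely many
rational rate vectors with dyadic success probabilities is exactly such a
section, on any prescribed interval $0\le\e\le\e_1<1$.
In particular, the region can be non-convex.
The minimum rate of an encoder can be any non-increasing right-continuous
function of $\e$ that takes finitely many rational values, jumps at dyadic
points, and ends at zero.
\end{abstract}

\section{Introduction}

This paper studies the distributed source coding problem of Jana and
Blahut \cite{JB08} when the error probability is only required to stay
asymptotically below a given level $\e$.
Several encoders observe correlated sources separately.
One decoder recovers some of the sources exactly and forms further
reproductions within given distortion levels.
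The problems of Slepian and Wolf \cite{SW73}, Wyner and Ziv \cite{WZ76},
K\"orner and Marton \cite{KM79}, and Berger and Tung \cite{B78,T78}
are special cases.

For $\e=0$, Muramatsu \cite{M24a} characterized the region of general sources
by spectral entropy rates and attained it with constrained-random-number
generators. An earlier formula is due to Yang and Qiu \cite{YQ06}, and
\cite{M24b} treats several decoders.
For non-ergodic sources it is classical that optimal rates depend on $\e$
\cite{HAN}. For memoryless sources with finite alphabets, the strong converse
(independence of $\e$) is known for coding with one helper \cite{AGK76} and for
coding with decoder side information \cite{O18,TW20,W25}.
Those proofs use single-letter formulas, and they do not tell us which
dependence on $\e$ is possible in the general problem.

The paper makes two contributions.
\begin{itemize}
\item
Theorem \ref{thm:general} extends the main theorem of \cite{M24a} to every
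$\e\in[0,1)$, for general sources with countable alphabets.
Its proof combines the code of \cite{M24a} with the one-shot method of
Yassaee, Aref, and Gohari \cite{YAG13}.
\item
Theorem \ref{thm:universal}, the main result, identifies the dependence on $\e$
that finite memoryless sources can have.
Every section of the region obeys two elementary laws.
We realize exactly, on any interval $[0,\e_1]$ with $\e_1<1$, each family that
is generated under these laws by finitely many rational rate vectors with dyadic
success probabilities.
These families approximate every family that obeys the laws and is non-empty at
$\e=0$ (Corollary \ref{cor:dense}).
\end{itemize}
The sources in Theorem \ref{thm:universal} have a large number of encoders,
which depends on the prescribed family and on $\e_1$.
Their joint distribution does not have full support, and the distortion measure
depends on all of the sources.
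We make no claim about two encoders or about distributions of full support.

Section \ref{sec:notation} fixes the notation.
Section \ref{sec:region} defines the regions and states the results.
Theorem \ref{thm:general} is proved in Sections \ref{sec:converse} and
\ref{sec:code}.
The sources for Theorem \ref{thm:universal} are built in Section
\ref{sec:source}, and the matching converse is proved in Section
\ref{sec:proof}. The algebraic lemmas are in the Appendix.

\section{Definitions and Notations}
\label{sec:notation}

Logarithms have base $2$, $\chi(\cdot)$ is the indicator of a statement,
$\RR_+\equiv[0,\infty)$, and $v_{\mathcal U}\equiv\{v_u\}_{u\in\mathcal U}$.
A general source is an arbitrary sequence of joint distributions indexed by the
block length $n$. Source and side-information alphabets are countable.
The normalized entropy density is the random variable
\[
 h(U|V)\equiv\frac1n\log\frac1{\mu_{U|V}(U|V)}.
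\]
If $|\mathcal T(v)|\le2^{nR}$ for all $v$, then for $\delta>0$ we have
\begin{gather}
 \Prob\bigl(U\in\mathcal T(V),\ h(U|V)>R+\delta\bigr)\le2^{-n\delta},
 \label{eq:count}\\
 \Prob\bigl(h(U|V,V')>h(U|V)+\delta\bigr)\le2^{-n\delta}.
 \label{eq:cond}
\end{gather}
The first bound follows by counting. The second follows from Markov's
inequality and $E[\mu_{U|V}(U|V)/\mu_{U|VV'}(U|V,V')]\le1$.

We put $\VV\equiv\FF_2^n$. Weights and distances of vectors are Hamming weights
and distances.
For a finite field $L$ of characteristic $2$, let $\Tr_L$ be the trace to
$\FF_2$. The form $\Tr_L(uv)$ is non-degenerate, and the $\FF_2$-linear map
$u\mapsto u^2+u$ has image $\ker\Tr_L$.
An element of a product of fields is identified with the operator of
multiplication by that element.

\section{Definition of Rate-Distortion Region}
\label{sec:region}

Encoder $i$ in a finite set $\I$ observes $X_i^n$.
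The decoder observes all codewords and the side information $Y^n$.
It must recover the sources indexed by $\I_0\subset\I$.
A finite set $\J$, disjoint from $\I_0$, indexes the other reproductions $Z_j^n$,
which have non-negative distortion measures $d_j^{(n)}(X^n_\I,Y^n,Z_j^n)$.

\begin{df}
A pair $(R_\I,D_\J)$ of non-negative vectors is \emph{$\e$-achievable} if there
are encoders $\varphi_i^{(n)}:\mathcal X_i^n\to\M_i^{(n)}$ and a decoder with
outputs $Z^n_{\I_0\cup\J}$ such that
$\limsup_n\frac1n\log|\M_i^{(n)}|\le R_i$ for all $i$ and, for every $\delta>0$,
\[
 \liminf_{n\to\infty}\Prob\bigl(Z^n_{\I_0}=X^n_{\I_0}\ \text{and}\
 d_j^{(n)}\le D_j+\delta\ \text{for all}\ j\in\J\bigr)\ge1-\e.
\]
The region $\ROP(\e)$ is the closure of the set of these pairs.
\end{df}

\begin{df}
For $i\notin\I_0$, choose a number $r_i\ge0$ and, for each $n$, a
finite-valued random variable $W_i^n$ generated from $X_i^n$ by a channel,
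independently for different $i$.
For $i\in\I_0$, put $r_i\equiv0$ and $W_i^n\equiv X_i^n$.
Let $Z^n_\J$ be a function of $(W^n_\I,Y^n)$. Consider the conditions
\begin{align}
 h(W_i^n|X_i^n)&\ge r_i-\delta &&\text{for all }i\in\I,\label{eq:r}\\
 d_j^{(n)}(X_\I^n,Y^n,Z_j^n)&\le D_j+\delta&&\text{for all }j\in\J,\label{eq:d}\\
 h(W^n_{\I'}|W^n_{\I\setminus\I'},Y^n)&\le\sum_{i\in\I'}[r_i+R_i]+\delta,\label{eq:sum}\\
 h(W^n_{\I'}|W^n_{\I\setminus(\I_0\cup\I')},Y^n)&\le\sum_{i\in\I'}[r_i+R_i]+\delta.
 \label{eq:sum2}
\end{align}
The region $\RCRNG(\e)$ is the closure of the set of pairs $(R_\I,D_\J)$ for
which some choice has the following property for every $\delta>0$:
the probability that (\ref{eq:r}), (\ref{eq:d}), and (\ref{eq:sum}) for all
non-empty $\I'\subset\I$ hold simultaneously has limit inferior at least $1-\e$.
The region $\RIT(\e)$ is defined in the same way, except that (\ref{eq:sum}) is
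required only for $\I'\subset\I_0$, and (\ref{eq:sum2}) is required for
$\I'\subset\I\setminus\I_0$.
\end{df}

\begin{thm}
\label{thm:general}
For general sources with countable alphabets and every $\e\in[0,1)$,
\[
 \ROP(\e)=\RIT(\e)=\RCRNG(\e).
\]
\end{thm}
\begin{IEEEproof}
We prove three inclusions.
\begin{enumerate}
\item $\ROP(\e)\subset\RIT(\e)$ is proved in Section \ref{sec:converse}.
\item $\RCRNG(\e)\subset\ROP(\e)$ is proved in Section \ref{sec:code}.
\item For $\RIT(\e)\subset\RCRNG(\e)$, write the left side of (\ref{eq:sum}) as
\[
 h(W^n_{\I'\setminus\I_0}|W^n_{\I\setminus\I'},Y^n)
 +h(W^n_{\I'\cap\I_0}|W^n_{\I\setminus(\I'\cap\I_0)},Y^n).
\]
By (\ref{eq:cond}), deleting $W^n_{\I_0\setminus\I'}$ from the condition of the
first term lowers that term by at most $\delta$, except with probability
$2^{-n\delta}$. Outside these events, the conditions of $\RIT(\e)$ imply those
of $\RCRNG(\e)$ with $3\delta$ in place of $\delta$.
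\end{enumerate}
\end{IEEEproof}

\begin{rem}
When $\e=0$, the union bound allows the conditions to be imposed one at a time.
They then become the inequalities between spectral entropy rates in
\cite[Remark 2 and Definition 3]{M24a}.
\end{rem}

We now turn to memoryless sources.
A \emph{finite memoryless problem} has i.i.d.\ sources and side information,
finite source and reproduction alphabets, and distortions that are averages of
single-letter distortions.

\begin{df}
Select $t$ encoders, numbered $1,\dots,t$, and fix all other rates and all
distortion levels. The \emph{section} $\cS(\e)\subset\RR_+^t$ is the set of rate
vectors $\rho$ of the selected encoders that complete the fixed values to a
point of $\ROP(\e)$.
\end{df}

Every section of a finite memoryless problem satisfies
\begin{align}
 \cS(\e)+\RR_+^t&\subset\cS(\e')&&\text{if }\e\le\e',\label{eq:law1}\\
 \alpha\cS(\e)+[1-\alpha]\cS(\e')&\subset\cS\bigl(1-[1-\e][1-\e']\bigr)
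 &&\text{if }\alpha\in[0,1].\label{eq:law2}
\end{align}
The first law is immediate. The second follows by using two codes on disjoint
parts of the block, where they succeed independently.

Given a finite non-empty list $\{(c_\kappa,p_\kappa)\}_{\kappa\in\K}$ in
$\RR_+^t\times(0,1]$, define
\begin{align*}
 p^*(\rho)&\equiv\max\Bigl\{\prod_{\kappa\in\K'}p_\kappa:\
 \emptyset\ne\K'\subset\K,\ \rho\in\conv\{c_\kappa\}_{\kappa\in\K'}+\RR_+^t\Bigr\},\\
 \cS^*(\e)&\equiv\{\rho\in\RR_+^t:p^*(\rho)\ge1-\e\},
\end{align*}
where the maximum of the empty set is $0$.
Then $\cS^*$ is the smallest family that obeys (\ref{eq:law1}) and
(\ref{eq:law2}) and has $c_\kappa\in\cS^*(1-p_\kappa)$ for all $\kappa$.

\begin{thm}
\label{thm:universal}
Let $\e_1\in[0,1)$. Assume that every $c_\kappa$ has rational entries and every
$p_\kappa$ is a dyadic rational.
Then there is a finite memoryless problem, with no side information,
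$\I_0=\emptyset$, and one $\{0,1\}$-valued distortion measure, that has a section
at distortion level $0$ satisfying
\[
 \cS(\e)=\cS^*(\e)\quad\text{for all }\e\in[0,\e_1].
\]
\end{thm}

The proof occupies Sections \ref{sec:source} and \ref{sec:proof}.
It follows that, up to approximation, (\ref{eq:law1}) and (\ref{eq:law2}) are
the only constraints on a section.

\begin{cor}
\label{cor:dense}
Let a family $\{\cS'(\e)\}_{\e\in[0,1)}$ of subsets of $\RR_+^t$ obey
(\ref{eq:law1}) and (\ref{eq:law2}), with $\cS'(0)\neq\emptyset$.
For every $\gamma\in(0,1/2)$ there is a section $\cS$ of a finite memoryless
problem such that, for all $\e\le1-2\gamma$,
\[
 \cS(\e)\subset\cS'(\e)\quad\text{and}\quad
 \bigl[\cS'(\e)\cap[0,1/\gamma]^t\bigr]+(\gamma,\dots,\gamma)\subset\cS(\e+\gamma).
\]
\end{cor}
\begin{IEEEproof}
Choose $k$ with $2^{-k}\le\gamma$.
List all $(c,p)\in[0,b]^t\times(0,1]$ whose coordinates are multiples of $2^{-k}$
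and which satisfy $c\in\cS'(1-p)$. Here $b\ge1+1/\gamma$ is so large that the list
is non-empty. Apply Theorem \ref{thm:universal} with $\e_1=1-\gamma$.
The first inclusion holds because $\cS^*$ is minimal.
The second follows by rounding the rates up and $1-\e$ down.
\end{IEEEproof}

\begin{example}
Let $t=1$. Let $f$ be a non-increasing right-continuous function on $[0,1)$
that takes finitely many rational values, jumps at dyadic points, and ends at $0$.
List the pairs $(f(\e),1-\e)$ for $\e=0$ and for the jump points, and let $\e_1$ be
at least the last jump point.
Then $\cS(\e)=[f(\e),\infty)$ for \emph{all} $\e\in[0,1)$.
For instance, given positive integers $K$ and $k$, an encoder may need exactly
$K$ bits per letter when $\e<2^{-k}$ and rate $0$ when $\e\ge2^{-k}$.
Thus the strong converse can fail at an arbitrarily small error probability and by
an arbitrarily large rate.
\end{example}

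\begin{example}
Let $t=2$ and $\e_1=0.9$, with the list $((1,1),1)$, $((1,0),1/2)$, $((0,1),1/2)$.
The section is $\{\min_s\rho_s\ge1\}$ for $\e<1/2$,
it is $\{\max_s\rho_s\ge1\}$ for $1/2\le\e<3/4$,
and it is $\{\rho_1+\rho_2\ge1\}$ for $3/4\le\e\le0.9$.
In the middle range, $\ROP(\e)$ is not convex.
\end{example}

\section{Proof of Converse}
\label{sec:converse}

We prove $\ROP(\e)\subset\RIT(\e)$.
Take codes that $\e$-achieve $(R_\I,D_\J)$.
For $i\notin\I_0$, put $W_i^n\equiv\varphi_i^{(n)}(X_i^n)$ and $r_i\equiv0$.
The reproductions $Z^n_\J$ are functions of $(W_\I^n,Y^n)$, and (\ref{eq:r})
always holds.

For $\I'\subset\I\setminus\I_0$, the variable $W^n_{\I'}$ takes at most
$\prod_{i\in\I'}|\M_i^{(n)}|$ values. By (\ref{eq:count}), condition
(\ref{eq:sum2}) fails with probability $o(1)$.
For $\I'\subset\I_0$, the pair $(W^n_{\I\setminus\I'},Y^n)$ fixes all codewords
outside $\I'$, so it confines $Z^n_{\I'}$ to a set of at most
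$\prod_{i\in\I'}|\M_i^{(n)}|$ elements.
By (\ref{eq:count}), the probability that $Z^n_{\I'}=X^n_{\I'}$ and
(\ref{eq:sum}) fails is $o(1)$.
Hence all conditions hold whenever the code succeeds, apart from an event of
probability $o(1)$. Taking closures completes the proof.
\hfill\IEEEQED

\section{Code Construction}
\label{sec:code}

We prove $\RCRNG(\e)\subset\ROP(\e)$, using the code of \cite{CRNG,M24a} and the
Jensen argument of \cite{YAG13}. We omit $n$ from the variables.
Fix $\delta>0$ and take
\[
 |\C_i|\equiv\lceil2^{n[r_i-2\delta]}\rceil,\qquad
 |\M_i|\equiv\lceil2^{n[R_i+4\delta]}\rceil.
\]
Let $f_i$ and $g_i$ be independent uniformly random functions from the alphabet
of $W_i$ to $\C_i$ and $\M_i$, and fix $c_i\in\C_i$.

Encoder $i$ draws $w_i$ with probability $\mu(w_i|x_i)\chi(f_i(w_i)=c_i)/N_i$ and
sends $m_i\equiv g_i(w_i)$.
The decoder draws $\hat w_\I$ with probability
$\mu(\hat w_\I|y)\prod_i\chi(f_i(\hat w_i)=c_i,\,g_i(\hat w_i)=m_i)/N_0$.
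It outputs $\hat w_{\I_0}$ and the reproductions computed from $(\hat w_\I,y)$.
Here $N_i$ and $N_0$ are normalizing sums, and a zero sum counts as an error.

Fix $(x_\I,y,w_\I)$ of positive probability.
Condition on $f_i(w_i)=c_i$ for all $i$, which has probability
$\prod_i|\C_i|^{-1}$. Then
\[
 E[N_i]\le\mu(w_i|x_i)+\frac1{|\C_i|},\qquad
 E[N_0]\le\mu(w_\I|y)+\sum_{\I'\ne\emptyset}
 \frac{\mu(w_{\I\setminus\I'}|y)}{\prod_{i\in\I'}|\C_i||\M_i|},
\]
and $N_i=1$ if $|\C_i|=1$.
The reciprocal of a product of positive numbers is jointly convex.
Hence the probability that $\hat w_\I=w_\I$ and (\ref{eq:d}) holds is at least
\[
 E\left[\frac{\chi(\text{(\ref{eq:d}) holds})}
 {\prod_{i:|\C_i|>1}\bigl[1+|\C_i|2^{-nh(W_i|X_i)}\bigr]
 \Bigl[1+\sum_{\I'\neq\emptyset}2^{nh(W_{\I'}|W_{\I\setminus\I'},Y)}
 \big/\prod_{i\in\I'}|\C_i||\M_i|\Bigr]}\right].
\]
When (\ref{eq:r}) and (\ref{eq:sum}) hold, the denominator is $1+O(2^{-n\delta})$.
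So the success probability is at least $1-\e-o(1)$.
Some fixed choice of the functions and of the randomness in the generators does
at least as well. Thus the rates $R_i+4\delta$ and levels $D_j+\delta$ are
$\e$-achievable, and we let $\delta\to0$.
\hfill\IEEEQED

\section{Source Construction}
\label{sec:source}

This section builds the problem of Theorem \ref{thm:universal} and proves
$\cS^*(\e)\subset\cS(\e)$.
The problem forces the encoders to compute in a product of finite fields of total
degree about $n$. The decoder succeeds only if certain equations $u^2+u=y$ are
solvable. In the single field $\FF_{2^n}$, solvability is one random bit that
governs the whole block.

Choose $k\ge1$ and sets $\Sigma_\kappa\subset\{0,1\}^k$ with
$p_\kappa=|\Sigma_\kappa|/2^k$.
Choose an integer $m\geq1$ such that all $mc_{\kappa,s}$ are integers.

\subsection{Variables}

Each variable is one bit per source letter, so over a block its value lies in
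$\VV$. The following independent uniform variables are called \emph{outer}:
\begin{itemize}
\item the \emph{event variables} $x_{\kappa ja}$, for $\kappa\in\K$,
$1\le j\le k$, and $1\le a\le3$;
\item $mc_{\kappa,s}$ \emph{cost variables} of type $(\kappa,s)$, for
$\kappa\in\K$ and $1\le s\le t$.
\end{itemize}
The problem contains $N$ \emph{copies} of one structure, which are independent
given the outer variables. The structure does not depend on $N$, and $N$ is chosen
in Section \ref{sec:end}.

A copy has two \emph{shares} $x^1,x^2$ of each outer variable $x$, where $x^1$ is
fresh and uniform and $x^1+x^2=x$.
It also has fresh uniform variables $w_0,w_1,w_2$, the \emph{hidden} variables
introduced in Section \ref{sec:outputs}, and six \emph{spare} variables.
The shares of the event variables and $w_0,w_1,w_2$ are called \emph{public}.

A \emph{form} is an $\FF_2$-linear combination of the variables of a copy.
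A list of forms is \emph{admissible} if its span contains no non-zero combination
of outer variables. The values of an admissible list are independent of the outer
variables.

\subsection{Registers and Identities}

A \emph{register} is a name together with an admissible list of forms, its inputs.
A copy has each of the following registers whose list of inputs is admissible.
\begin{itemize}
\item $B[\ell_1,\ell_2]$ and $T[\ell_1,\ell_2,\ell_3]$, whose inputs are the
indicated forms.
\item $\ms G[\ell]$ with input $\ell$, where $\ms G$ is one of the symbols
$\ms Q$, $\ms C$, $\ms H_\kappa$, $\ms P_{\kappa b}$, $\ms P'_{\kappa b}$
($1\le b\le m$).
\item $\ms U^{uu'}_{\kappa j}[\ell]$ for $u,u'\in\{1,2\}$, with inputs
$x^u_{\kappa j1},x^{u'}_{\kappa j2},x^u_{\kappa j3},\ell$.
\end{itemize}
The \emph{identities} say that $B$ and $T$ are symmetric in their bracketed forms
and that every family is additive in each bracketed form.
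For example, $B[\ell_1,\ell_2]+B[\ell_1',\ell_2]+B[\ell_1+\ell_1',\ell_2]=0$.
We impose an identity only if the inputs of its registers are jointly admissible.

\subsection{Outputs}
\label{sec:outputs}

For a hidden variable $\ell$ we abbreviate
\begin{gather*}
 \ms N_a[\ell]\equiv B[w_a,\ell],\qquad \ms T[\ell]\equiv T[w_1,w_2,\ell],\qquad
 \ms F[\ell]\equiv B[\ell,\ell],\\
 \ms X_{\kappa ja}[\ell]\equiv B[x^1_{\kappa ja},\ell]+B[x^2_{\kappa ja},\ell],\qquad
 \ms U_{\kappa j}[\ell]\equiv\sum_{u,u'}\ms U^{uu'}_{\kappa j}[\ell].
\end{gather*}
The \emph{expressions} are the following non-commutative polynomials in the
symbols, where $\ms I$ is the empty word:
\begin{gather}
 \ms T+\ms N_1\ms N_2,\qquad \ms Q\ms F+\ms I,\qquad
 \ms I+\sum_{\kappa,b}\ms P_{\kappa b}\ms H_\kappa\ms P'_{\kappa b},\label{eq:E1}\\
 \ms G\ms N_0+\ms N_0\ms G\quad
 \text{for }\ms G\in\{\ms C,\ms X_{\kappa ja},\ms U_{\kappa j}\},\label{eq:E2}\\
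 \ms H_\kappa\prod_{\sigma\in\Sigma_\kappa}
 \bigl[\ms W_{\kappa j(\sigma)}+\sigma_{j(\sigma)}\ms C\bigr]\quad
 \text{for all $\kappa$ and all maps }j:\Sigma_\kappa\to\{1,\dots,k\}.\label{eq:E3}
\end{gather}
The product is taken in a fixed order, and
$\ms W_{\kappa j}\equiv\ms U_{\kappa j}^2+\ms U_{\kappa j}
+\ms X_{\kappa j1}\ms X_{\kappa j2}+\ms X_{\kappa j3}$.

We evaluate expressions by chains of masks, as in randomizing polynomials
\cite{IK00}. Each expression $\ms E$ gets a hidden variable $\ell_{\ms E}$.
Each word $\ms G_d\cdots\ms G_1$ in its expansion gets new hidden variables
$\ell_1,\dots,\ell_d$, and we put $\ell_0\equiv\ell_{\ms E}$.
The \emph{outputs} of a copy are
\begin{itemize}
\item the \emph{views} $\ms G_b[\ell_{b-1}]+\ell_b$ for $1\le b\le d$, for every word;
\item one \emph{target} for every expression, the sum of the variables $\ell_d$
over its words;
\item the \emph{cost outputs} $\ms H_\kappa[x^1]+\ms H_\kappa[x^2]$, for every cost
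variable $x$ of a type $(\kappa,s)$.
\end{itemize}
Let $\nu$ be the number of views in a copy.

\subsection{Encoders and Distortion}

For each register $e$ of each copy, split the value $v$ of its inputs as
$v=b_0+b_1+b_2+b_3$, where $b_1,b_2,b_3$ are fresh and uniform on the space of
values of $v$. The register has five encoders, called \emph{checkers}.
Checker $e$ has the \emph{question} $v$.
For $0\le u\le3$, the question of checker $(e,u)$ consists of the three parts other
than $b_u$. The encoders are as follows.
\begin{itemize}
\item Checker $i$ observes its question $Q_i$ and three private uniform
\emph{key} bits $K_i,S_i(0),S_i(1)$. Its rate is fixed at $2$.
\item Each copy has a \emph{messenger}, which observes the public and hidden
variables of that copy. Its rate is fixed at $\nu$.
\item One encoder observes the public variables of all copies.
Its rate is fixed at their number.
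\item The selected encoder $s\in\{1,\dots,t\}$ observes the cost variables of the
types $(\kappa,s)$, $\kappa\in\K$. Its rate is $\rho_s$.
\end{itemize}
A reproduction letter consists of two bits $(a_i,z_i)$ for each checker and one bit
for each output of each copy. Put $f_i\equiv a_i+K_i$.
The \emph{tests} are the identities, with $f_e$ as the value of register $e$, and
the sharing relations $f_e+\sum_{u=0}^3f_{(e,u)}=0$.
The distortion of a letter is $0$ if $z_i=S_i(a_i)$ for all checkers, all tests
hold, and each output bit equals the corresponding output evaluated with the $f_e$.
Otherwise it is $1$.

\subsection{Exact Solutions}

An \emph{exact solution} for a copy assigns to each register $e$ a function
$\bar F_e$ from the block values of its inputs to $\VV$, such that all identities
hold for all values of the variables.

\begin{lem}
\label{lem:matrices}
For every exact solution there are a symmetric bilinear map $B:\VV^2\to\VV$ and a
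symmetric trilinear map $T:\VV^3\to\VV$ with the following properties, where
$M_x\equiv B(x,\cdot)$.
\begin{enumerate}
\item Each $\ms G[\ell]$ occurring in an output is affine in the value of $\ell$.
Its linear part is a matrix, again denoted by $\ms G$, which is the same for all
such $\ell$ and is a function of the public variables.
\item The matrices $\ms Q,\ms C,\ms H_\kappa,\ms P_{\kappa b},\ms P'_{\kappa b}$,
$\ms N_a+M_{w_a}$, and $\ms X_{\kappa ja}+M_{x_{\kappa ja}}$ are constant, and
$\ms Fu=B(u,u)$. The matrix $\ms T+T(w_1,w_2,\cdot)$ is a function of $w_1$ plus a
function of $w_2$. The matrix $\ms U_{\kappa j}$ depends only on shares.
\item Given the public variables, the views and targets form an affine function of
the hidden variables of rank $n\nu+\sum_{\ms E}\rank\ms E$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
If $f(u)+f'(u')=f''(u+u')$ for all $u,u'$, then the three functions are affine and
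have the same linear part.
Apply this to an additive identity in which a bracketed variable is paired with an
unused spare variable. This gives the claims for the families other than $B$ and $T$.

For $B$ and $T$ with distinct variables in the bracket, it shows that the register
is affine in each argument. It also shows that replacing one variable by an unused
spare variable leaves the terms containing that argument unchanged.
Such replacements connect all admissible tuples of distinct variables.
So the terms of top degree are common to all tuples, and they are symmetric by the
symmetry identities. They define $B$ and $T$.
In the same way, $B[\ell_1,\ell_2]$ takes at $(u_1,u_2)$ the value
\[
 B(u_1,u_2)+L_{\ell_2}u_1+L_{\ell_1}u_2+\text{constant},
\]
where the matrix $L_\ell$ depends only on the name $\ell$.

For hidden $\ell$ and distinct spare $\ell_1,\ell_2$, additivity gives
\[
 B[\ell+\ell_1,\ell+\ell_2]=B[\ell,\ell]+B[\ell,\ell_2]+B[\ell_1,\ell]+B[\ell_1,\ell_2].
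\]
Give all three variables the value $u$. The left side is then constant, and each
matrix $L$ occurs twice on the right. Hence $B[\ell,\ell]$ equals $B(u,u)$ plus a
constant, and $B(u,u)$ is linear in characteristic $2$. This proves 1) and 2).

Replacing the variables $\ell_b$ with $b\ge1$ by the views is an invertible
triangular change of coordinates. In the new coordinates, the target of $\ms E$ is
$\ms E\ell_{\ms E}$ plus an affine function of the views. This proves 3).
\end{IEEEproof}

\subsection{Achievability}

Let $\rho\ge\sum_\kappa\alpha_\kappa c_\kappa$, where $\alpha$ is a probability
vector supported on $\K'$. Identify $\VV$ with $L\equiv\FF_{2^n}$.
Fix $\theta\in L$ with $\Tr_L\theta=1$ and an $\FF_2$-linear map $\gamma$ with
$\gamma(y)^2+\gamma(y)=y+\Tr_L(y)\theta$.
All copies use the following exact solution.
\begin{itemize}
\item The registers $B$ and $T$ multiply their inputs in $L$.
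\item $\ms Q$ inverts squaring, and $\ms C$ multiplies by $\theta$.
\item $\ms U^{uu'}_{\kappa j}$ multiplies by
$\gamma\bigl(x^u_{\kappa j1}x^{u'}_{\kappa j2}+\chi(u=u')x^u_{\kappa j3}\bigr)$.
\item $\ms H_\kappa$ has rank $\lceil\alpha_\kappa n/m\rceil$.
Since $m\sum_\kappa\rank\ms H_\kappa\ge n$, we can choose $\ms P_{\kappa b}$ and
$\ms P'_{\kappa b}$ so that the last expression in (\ref{eq:E1}) vanishes.
\end{itemize}
All expressions in (\ref{eq:E1}) and (\ref{eq:E2}) vanish.
We have $\ms W_{\kappa j}=\tau_{\kappa j}\theta$, where the bits
$\tau_{\kappa j}\equiv\Tr_L(x_{\kappa j1}x_{\kappa j2}+x_{\kappa j3})$ are
independent and uniform.
So (\ref{eq:E3}) vanishes in all copies if $\tau_\kappa\in\Sigma_\kappa$ for all
$\kappa\in\K'$. This event has probability $\prod_{\kappa\in\K'}p_\kappa$.

Each coordinate of $\bar F_e$ is a polynomial of degree at most $3$.
Every monomial of $\bar F_e(b_0+\dots+b_3)$ therefore misses some $b_u$, and we
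assign it to checker $(e,u)$, as in \cite{BGKL03}.
Thus each checker $i$ can compute a vector $f_i$ so that all tests hold.
It sends $a_i=f_i+K_i$ and the bits $S_i(a_i)$.

The messengers send the views, and the public variables are sent uncoded.
Encoder $s$ describes $\ms H_\kappa x$ for each of its variables, using
$\sum_\kappa mc_{\kappa,s}\rank\ms H_\kappa\le n\rho_s+O(1)$ bits.
When all expressions vanish, the decoder obtains the targets from the views by
Lemma \ref{lem:matrices}, and the distortion is $0$.
Hence $\cS^*(\e)\subset\cS(\e)$.

\section{Proof of Theorem \ref{thm:universal}}
\label{sec:proof}

It remains to prove the converse. Let $\rho\in\cS(\e)$ with $\e\le\e_1$.
By a diagonal argument, there are numbers $\delta=\delta_n\to0$ with
$\delta\ge1/n$ and codes whose rates exceed the prescribed ones by at most $\delta$,
such that the event
\[
 \E\equiv\{\text{at most $\delta n$ letters have distortion }1\}
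\]
has probability at least $1-\e-o(1)$.
Put $\delta'\equiv\delta^{1/2}$ and $r\equiv\delta^{1/4}n$, so that $r\to\infty$ and
$r=o(n)$. Implied constants do not depend on $n$.
The symbols $a_i,f_i,K_i,Q_i$ now denote blocks, and $M_i$ is the codeword of
encoder $i$.

\subsection{Behavior of the Checkers}

The first lemma says that $f_i$ is essentially decided by checker $i$ alone, and
that the codeword of a checker reveals almost nothing about its question.

\begin{lem}
\label{lem:commit}
There are vectors $F_i$, each a function of $Q_i$ and of independent private
randomness that includes the keys of checker $i$, with the following property.
Outside an event of probability $o(1)$, the event $\E$ implies for every checker that
\begin{gather}
 f_i\ \text{is within distance $\delta'n$ of}\ F_i,\label{eq:commit}\\
 \mu_{M_i|Q_i}(M_i|Q_i)\le2^{-n[2-\delta']}.\label{eq:flat}
\end{gather}
\end{lem}
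\begin{IEEEproof}
Let $\Omega_i$ be all the randomness of the sources other than the keys of
checker $i$. Given $\Omega_i$, each value of $M_i$ fixes the reproduction.
Outside at most $\delta n$ letters, $\E$ then prescribes $S_i(a_i)$, and it
prescribes $K_i$ through the sharing relation.
The keys meet these requirements with probability at most $2^{-2n+o(\delta'n)}$.
At most $2^{n[2-\delta']}$ values of $M_i$ violate (\ref{eq:flat}), so a union bound
proves (\ref{eq:flat}).

Next, run the code twice, with the same observation $X_i^n$ at checker $i$ and with
conditionally independent $\Omega_i$ and $\Omega_i'$.
Suppose that $\E$ occurs in both runs and that the two vectors $a_i$ differ in more
than $\delta'n$ letters. Outside at most $2\delta n$ letters, the two reproductions
then prescribe at least $[2+\delta'-6\delta]n$ distinct key bits.
A union bound over the $2^{n[2+\delta]}$ values of $M_i$ and over the exceptional
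letters shows that this has probability at most
$\xi\equiv2^{-\delta'n+o(\delta'n)}$.

Draw $\tilde a_i$ from the conditional law of $a_i$ given $X_i^n$ and $\E$, taking
any value if $\Prob(\E|X_i^n)=0$.
By separating the cases $\Prob(\E|X_i^n)\le\sqrt\xi$ and
$\Prob(\E|X_i^n)>\sqrt\xi$, we see that $\E$ occurs with $a_i$ farther than
$\delta'n$ from $\tilde a_i$ with probability at most $2\sqrt\xi$.
Put $F_i\equiv\tilde a_i+K_i$.
\end{IEEEproof}

Say that a test \emph{passes} if the sum of the vectors $F_i$ in it has weight at
most $6\delta'n$. The event $\E$ and (\ref{eq:commit}) imply that all tests pass.
By admissibility, the probability that a given test passes does not change when we
condition on the outer variables.
Let $\eta_g$ be the largest failure probability of a test in copy $g$.
The next lemma is proved in Appendix \ref{sec:degree}.

\begin{lem}
\label{lem:exact}
For every sufficiently small constant $\eta_0>0$, the following holds.
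If $\eta_g\le\eta_0$, then copy $g$ has an exact solution such that, for each
register $e$, the vector $F_e$ is within distance $O(\delta'n)$ of $\bar F_e(Q_e)$
except with probability $64\eta_g$.
\end{lem}

Let $C$ be $64$ times the number of registers in a copy, and fix $\eta_0$ with
$C\eta_0\le1/8$.
If $\eta_g\le\eta_0$, say that copy $g$ \emph{matches} when all its $F_e$ are within
the stated distance. For every value of the outer variables, the conditional
probability of not matching is at most $C\eta_g$.

\subsection{Ranks of the Expressions}

If $\eta_g\le\eta_0$, let $\cR_g$ be the event that, for the exact solution of copy
$g$, every expression has rank at most $r$ and
\begin{equation}
 \sum_\kappa mc_{\kappa,s}\rank\ms H_\kappa\le n\rho_s+r\quad\text{for all }s.
 \label{eq:cost}
\end{equation}
Condition (\ref{eq:cost}) is not random, and the other conditions depend only on the
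public variables of the copy.

\begin{lem}
\label{lem:rank}
The probability that $\E$ occurs, copy $g$ matches, and $\cR_g$ fails is $o(1)$.
\end{lem}
\begin{IEEEproof}
By Lemma \ref{lem:commit} we may assume (\ref{eq:commit}) and (\ref{eq:flat}).
The reproduced outputs of copy $g$ are then within distance $O(\delta'n)$ of the
outputs of its exact solution.

Fix all independent source variables except the keys and the hidden variables of
copy $g$. Apart from the checkers, only the messenger of this copy sees a variable
that is not fixed. Let $\bar O$ be the views and targets of the exact solution.
By Lemma \ref{lem:matrices}, each value of $\bar O$ has probability at most
$2^{-n\nu-\sum_{\ms E}\rank\ms E}$.

Given the hidden variables, the codewords of the checkers are independent.
If there are $J$ checkers, a tuple of their codewords that satisfies
(\ref{eq:flat}) has conditional probability at most $2^{-nJ[2-\delta']}$.
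There are at most $2^{nJ[2+\delta]}$ such tuples and $2^{n[\nu+\delta]}$ codewords
of the messenger. Each combination gives one reproduction, and a ball of radius
$O(\delta'n)$ around its views and targets has $2^{o(r)}$ elements.
So the conditional probability that (\ref{eq:flat}) holds and $\bar O$ lies in this
ball is at most
\[
 2^{n[\nu+\delta]}\,2^{nJ[\delta+\delta']}\,2^{o(r)}\,2^{-n\nu-\sum_{\ms E}\rank\ms E}
 =2^{o(r)-\sum_{\ms E}\rank\ms E}.
\]
This is $o(1)$ if some rank exceeds $r$.

For (\ref{eq:cost}), leave free the keys and the cost variables of encoder $s$, and
keep their first shares fixed. The corresponding cost outputs are an affine function
of these variables, with rank equal to the left side of (\ref{eq:cost}).
The same count applies with encoder $s$ in place of the messenger.
\end{IEEEproof}

\subsection{Probability of Small Ranks}

Let $v$ denote the values of the outer variables and put
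$\pi_g(v)\equiv\Prob(\cR_g|v)$.

\begin{lem}
\label{lem:prob}
Consider a sequence of block lengths along which $\eta_g\le\eta_0$ and
$\max_v\pi_g(v)>3/4$. Then, for every $\beta\in(0,3/4)$,
\[
 \limsup_{n\to\infty}\Prob\bigl(\pi_g(v)\ge\beta\bigr)\le p^*(\rho).
\]
\end{lem}
\begin{IEEEproof}
Pass to a subsequence that attains the limit superior and on which
$m\rank\ms H_\kappa/n\to\alpha_\kappa$.
The last two expressions in (\ref{eq:E1}) are constant, so they have rank at most
$r$, and (\ref{eq:cost}) holds. It follows that $\sum_\kappa\alpha_\kappa\ge1$ and
$\rho\ge\sum_\kappa\alpha_\kappa c_\kappa$.
With $\K'\equiv\{\kappa:\alpha_\kappa>0\}$ we therefore have
$\prod_{\kappa\in\K'}p_\kappa\le p^*(\rho)$.

\emph{The fields.}
The map $u\mapsto B(u,u)$ has a kernel of dimension at most $r$.
The first expression in (\ref{eq:E1}) has rank at most $r$ for more than $3/4$ of the
pairs $(w_1,w_2)$. Given $x$ and $z$, we can therefore choose $(w_1,w_2)$ so that
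this holds at all four points of $\{w_1,w_1+x\}\times\{w_2,w_2+z\}$.
Adding the four matrices gives $\rank[T(x,z,\cdot)+M_xM_z]\le4r$.

Lemma \ref{lem:rigid} in Appendix \ref{sec:rigid} now provides a product $\cL$ of
finite fields, a linear map $\phi:\VV\to\cL$, and a subspace $\VV'$ of codimension
$O(r)$. Write $\approx$ for equality up to rank $O(r)$.
Choose $\phi^-$ such that $\phi\phi^-$ and $\phi^-\phi$ are $\approx$ the identity,
and put $G^\phi\equiv\phi G\phi^-$.
This operation preserves sums, and it preserves products and ranks up to $O(r)$.
Moreover $M_x^\phi\approx\phi(x)$ for $x\in\VV'$.

\emph{The matrices lie near $\cL$.}
Let $\mathcal V\equiv\{v:\pi_g(v)\ge\beta\}$ and take $v\in\mathcal V$.
We can fix the shares and $w_1,w_2$ so that $\cR_g$ holds for a set of $w_0$ of
density at least $\beta$.
The differences of these $w_0$ span a subspace of codimension at most
$\log(1/\beta)$. Each element of that subspace is a sum of at most $3/\beta$
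differences, because the translates of the difference set by every third partial sum
of a shortest representation are disjoint.
So each $\ms G$ in (\ref{eq:E2}) satisfies $\ms GM_w\approx M_w\ms G$ for all $w$ in
this subspace. By Lemma \ref{lem:commutant} in Appendix \ref{sec:commutant},
$\ms G^\phi$ is $\approx$ an element of $\cL$.

For the constant matrix $\ms C$, fix this element $\theta$ once.
The matrix $\ms X_{\kappa ja}$ is $M_{x_{\kappa ja}}$ plus a constant.
Choosing the element once in each coset of $\VV'$ gives functions
$\xi_{\kappa ja}:\VV\to\cL$ with
\[
 \xi_{\kappa ja}(x+x')=\xi_{\kappa ja}(x)+\phi(x')\quad\text{for }x'\in\VV',
\]
such that $\ms X_{\kappa ja}^\phi\approx\xi_{\kappa ja}(x_{\kappa ja})$ for all
$v\in\mathcal V$. (On cosets that do not occur in $\mathcal V$, the choice is
arbitrary.) For a field factor $L$ of $\cL$, define
\[
 \tau_{\kappa j}(L)\equiv\Tr_L\bigl(\xi_{\kappa j1}(x_{\kappa j1})
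 \xi_{\kappa j2}(x_{\kappa j2})+\xi_{\kappa j3}(x_{\kappa j3})\bigr).
\]
Say that $L$ \emph{fails for $\kappa$} if
$\tau_\kappa(L)\notin\{\Tr_L(\theta)\sigma:\sigma\in\Sigma_\kappa\}$.

\emph{Few factors fail on $\mathcal V$.}
Let $v\in\mathcal V$, and replace the matrices inside the product in (\ref{eq:E3})
by their elements of $\cL$.
Suppose that $L$ fails for $\kappa$. Since $u^2+u$ has trace $0$, each $\sigma$ has
an index $j(\sigma)$ for which its bracket has trace $1$ in $L$.
So one of the products is non-zero in $L$.
The sum of the failing factors is thus contained in the sum of the images of the
products, and $\ms H_\kappa^\phi$ has rank $O(r)$ on it.

Take a basis of $\cL$ that is a union of bases of the factors, and a maximal subset
whose images under $\ms H_\kappa^\phi$ are independent.
For $\kappa\in\K'$ this subset has size proportional to $n$.
Let $L_\kappa$ be the factor containing a uniformly random member of it, chosen
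independently of $v$ and of the other choices.
For every $v\in\mathcal V$, the probability that some $L_\kappa$ fails for $\kappa$
is $O(r/n)=o(1)$.

\emph{The traces are almost uniform.}
Let $\Delta_L$ be the codimension in $L$ of the projection of $\phi(\VV')$.
Then $\sum_L\Delta_L=O(r)$. The factors with $\Delta_L>\sqrt{r/n}\dim L$ have total
dimension $o(n)$, so they are chosen with probability $o(1)$.
For any other factor, condition on the cosets of $\VV'$ that contain the event
variables.
If $\Delta_L=0$, then $\tau_{\kappa j}(L)$ is uniform because of its last term.
If $\Delta_L\ge1$, then $\dim L\ge\sqrt{n/r}$, and $\tau_{\kappa j}(L)$ is an affine
function plus a bilinear form of rank at least $\dim L-2\Delta_L\to\infty$.
Its bias is at most $2^{-(\dim L-2\Delta_L)}=o(1)$.

Different pairs $(\kappa,j)$ use independent event variables.
So the probability that no $L_\kappa$ with $\kappa\in\K'$ fails is at most
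$\prod_{\kappa\in\K'}p_\kappa+o(1)$.
Comparison with the preceding step gives $\Prob(\mathcal V)\le p^*(\rho)+o(1)$.
\end{IEEEproof}

\subsection{Conclusion}
\label{sec:end}

Put $p_0\equiv[1-\e_1]/2$, and choose $N$ so that
\[
 [1-\eta_0]^N\le p_0\quad\text{and}\quad C\,8^{1-N}\le p_0.
\]
Let $\mathcal A_g$ be the event that all tests of copy $g$ pass and, in the case
$\eta_g\le\eta_0$, that either the copy does not match or $\cR_g$ holds.
These events are independent given $v$.
With $q_g(v)\equiv\Prob(\mathcal A_g|v)$, Lemmas \ref{lem:commit} and \ref{lem:rank}
and H\"older's inequality give
\begin{equation}
 \Prob(\E)\le E\Bigl[\prod_{g=1}^Nq_g(v)\Bigr]+o(1)\le\max_gE\bigl[q_g(v)^N\bigr]+o(1).
 \label{eq:holder}
\end{equation}
We always have $q_g(v)\le1-\eta_g$. If $\eta_g\le\eta_0$, we also have
$q_g(v)\le C\eta_g+\pi_g(v)$.
Pass to a subsequence on which every $\eta_g$ converges and each copy stays in one of
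the following cases.
\begin{enumerate}
\item If $\eta_g>\eta_0$, then $E[q_g^N]\le[1-\eta_0]^N\le p_0$.
\item If $\eta_g\le\eta_0$ and $\max_v\pi_g(v)\le3/4$, then
$q_g\le7/8\le1-\eta_0$, and the same bound holds.
\item Otherwise, let $\eta$ be the limit of $\eta_g$.
Lemma \ref{lem:prob} gives
$\limsup E[q_g^N]\le p^*(\rho)[1-\eta]+[C\eta+\beta]^N$.
Let $\beta\to0$ and use $[C\eta]^N\le C\eta\,8^{1-N}\le p_0\eta$.
We obtain $\limsup E[q_g^N]\le p^*(\rho)[1-\eta]+p_0\eta$.
\end{enumerate}
By (\ref{eq:holder}), $1-\e\le\max\{p^*(\rho),p_0\}$.
Since $1-\e>p_0$, we conclude that $\rho\in\cS^*(\e)$.
\hfill\IEEEQED

\appendix

\subsection{Proof of Lemma \ref{lem:exact}}
\label{sec:degree}

We use the Reed--Muller test of \cite{AKKLR05}, in the form given in
\cite[Theorem 1]{BKSSZ10}. There is an absolute constant $\gamma_0>0$ such that, if a
Boolean function on an $\FF_2$-space sums to $1$ on a fraction $\gamma<\gamma_0$ of
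the $4$-dimensional affine subspaces, then it differs from a polynomial of degree at
most $3$ on at most a fraction $\gamma/8$ of the points.
In dimension at least $4$, four uniform directions are independent with probability
at least $1/4$. So a random $4$-dimensional parallelepiped can be used at the cost of
a factor $4$. In lower dimension every function has degree at most $3$.

Write $F_e=F_e(v,\omega)$, where $v$ is the question and $\omega$ is private.
Draw two independent uniform quadruples $(b_u^0)$ and $(b_u^1)$, and put
$v^\sigma\equiv\sum_ub_u^{\sigma_u}$ for $\sigma\in\{0,1\}^4$.
These points form a uniform parallelepiped.
Run the sharing test of $e$ at every $\sigma$, with the same private randomness for
the checkers $(e,u)$ and with independent $\omega^\sigma$ for checker $e$.
The vectors of the checkers $(e,u)$ cancel in the sum of the sixteen tests. Hence
\[
 \Gamma_e\equiv\sum_\sigma F_e(v^\sigma,\omega^\sigma)
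\]
is \emph{light}, meaning of weight at most $96\delta'n$, except with probability
$16\eta_g$.

Call a coordinate $l$ \emph{good} if each $\Gamma_e$ is non-zero at $l$, and each
identity is violated at $l$, with probability at most $17\eta_0$.
By Markov's inequality, all but $O(\delta'n)$ coordinates are good.
Let $l$ be good. Resampling only $\omega^0$ shows that
$F_{e,l}(v,\omega)\ne F_{e,l}(v,\omega')$ with probability at most $34\eta_0$.
Fix a value of $\omega'$ for which this bound holds.
The resulting function fails the parallelepiped test with probability $O(\eta_0)$.
So there is a polynomial $\bar F_{e,l}$ of degree at most $3$ that agrees with
$F_{e,l}$ except with probability $O(\eta_0)$, where the implied constant is absolute.

A non-zero polynomial of degree at most $3$ is non-zero on at least $1/8$ of the
points. For small $\eta_0$, the polynomials $\bar F_{e,l}$ therefore satisfy all
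identities everywhere. At the remaining coordinates put $\bar F_{e,l}\equiv0$.
This defines an exact solution.

It remains to bound the distance, which we do by self-correction \cite{BLR93}.
Except with probability $64\eta_g$, the pair $(v^0,\omega^0)$ is such that
$\Gamma_e$ is light with conditional probability at least $3/4$. Fix such a pair.
Let $l$ be a good coordinate with $F_{e,l}(v^0,\omega^0)\ne\bar F_{e,l}(v^0)$.
Each of the other fifteen vertices is uniform. For small $\eta_0$, they all agree
with $\bar F_{e,l}$ with probability at least $3/4$, and then $\Gamma_{e,l}\neq0$.
So $\Gamma_e$ is light and non-zero at $l$ with probability at least $1/2$.
Summing over $l$ shows that there are at most $192\delta'n$ such coordinates.
\hfill\IEEEQED

\subsection{Lemmas on Ranks}
\label{sec:ranks}

Let $\KK$ be the field of rational functions in one indeterminate over $\FF_2$.

\begin{lem}
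\label{lem:generic}
Let the entries of a matrix $X(w)$ be linear forms in $w$ with coefficients in $\KK$.
If $\rank X(w)\le r$ whenever $w$ has coordinates in $\FF_2$, then
$\rank X(w)\le2r$ whenever $w$ has coordinates in $\KK$.
\end{lem}
\begin{IEEEproof}
A non-zero minor of size $d$ has degree $d$ and vanishes to order at least $d-r$ at
every $\FF_2$-point. By \cite[Lemma 8]{DKSS09}, the average multiplicity of a
non-zero polynomial of degree $d$ on a grid $S\times\dots\times S$ is at most
$d/|S|$. Hence $d-r\le d/2$.
\end{IEEEproof}

The last assertion of the next lemma goes back to Flanders \cite{F62}.

\begin{lem}
\label{lem:kernel}
Over an infinite field, let $X(\epsilon)$ be a matrix of rational functions of one or
two parameters, regular at $0$, with $\rank X(\epsilon)\le\rank X(0)$ on a non-empty
Zariski-open set. Let $V_2$ be a complement of $\ker X(0)$.
Every $v\in\ker X(0)$ extends to a rational vector $v(\epsilon)$, regular at $0$,
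with $v(0)=v$, with $v(\epsilon)-v$ in $V_2$, and with $X(\epsilon)v(\epsilon)=0$.
In particular, for one parameter, $X'(0)$ maps $\ker X(0)$ into the image of $X(0)$.
\end{lem}
\begin{IEEEproof}
Choose $\rank X(0)$ rows that form an invertible block on $V_2$ at $\epsilon=0$, and
solve these rows for the $V_2$-component. By the rank hypothesis, the other rows are
combinations of these over the field of rational functions.
Differentiating at $0$ gives the last assertion.
\end{IEEEproof}

We also use \emph{specialization} from $\KK$ to $\FF_2$.
The vectors of a subspace of $\KK^d$ that are regular at the origin form a saturated
lattice. Their values there form a subspace of $\FF_2^d$ of the same dimension, which
contains every $\FF_2$-vector of the original subspace.
If a multilinear form with coefficients in $\FF_2$ is restricted to subspaces, then
specializing them does not increase the rank of any flattening of the form.

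The following lemma is a weak form of Eggert's conjecture \cite{Berg12}.
The sharp form appears in \cite{AM26}; we give a short proof of what we need.

\begin{lem}
\label{lem:nil}
Let $\mathcal N$ be a finite-dimensional commutative nilpotent algebra over an
algebraically closed field of characteristic $2$, and let
$d\equiv\dim\{v\in\mathcal N:v^2=0\}$. Then $\dim\mathcal N\le5d$.
\end{lem}
\begin{IEEEproof}
Choose $a\in\mathcal N$ whose multiplication operator has the largest rank $q$.
Lemma \ref{lem:kernel} gives $\mathcal N\cdot\ker a\subset a\mathcal N$.
Squaring is semilinear and thus maps $\ker a$ into $a\mathcal N$, so
$\dim\mathcal N-q\le q+d$.
In a Jordan chain $v,av,\dots,a^{l-1}v$ with $a^lv=0$, we have $(a^iv)^2=0$ whenever
$2i\ge l$. This gives at least $[l-1]/2$ basis vectors of square zero in each chain,
so $q\le2d$.
\end{IEEEproof}

\subsection{Almost Associative Products}
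\label{sec:rigid}

In this subsection and the next, the constants in $O(r)$ are absolute.
A related stability theorem, for almost commuting unitary or self-adjoint matrices in
the rank metric, is due to Elek and Grabowski \cite{EG17}.
Expansions at a point of maximal rank, as in Step 1, are also used by Cohen and
Moshkovitz \cite{CM23}.

\begin{lem}
\label{lem:rigid}
Let $r\ge1$, let $B:\VV^2\to\VV$ be symmetric and bilinear, let $T:\VV^3\to\VV$ be
symmetric and trilinear, and put $M_x\equiv B(x,\cdot)$. Assume that
$\rank[T(z,w,\cdot)+M_wM_z]\le r$ for all $z,w$, and that $x\mapsto B(x,x)$ has a
kernel of dimension at most $r$.
Then there are a finite product $\cL$ of finite fields of characteristic $2$, a linear
map $\phi:\VV\to\cL$ whose kernel and cokernel have dimension $O(r)$, and a subspace
$\VV'$ of codimension $O(r)$, such that
\[
 \rank[\phi M_x+\phi(x)\phi]=O(r)\quad\text{for all }x\in\VV'.
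\]
\end{lem}
\begin{IEEEproof}
Adjoin a unit by putting $\VV^+\equiv\VV\oplus\FF_2\mathbf1$, and extend $B$ and $T$
symmetrically by $B(\mathbf1,x)=x$ and $T(\mathbf1,x,z)=B(x,z)$.
Consider a subspace $W\ni\mathbf1$ of $\VV^+\otimes\KK$ and a subspace $\Lambda$ of
the dual space. For $x,z\in W$, let $xz$ denote the bilinear form
$(w,\lambda)\mapsto\lambda T(x,z,w)$ on $W\times\Lambda$, and let $A(W,\Lambda)$ be
the span of these forms.
For $b\in A(W,\Lambda)$ and $w\in W$, write $bw\equiv b(w,\cdot)\in\Lambda^*$.
The triple product $(xz)w$ is symmetric.

\emph{Step 1: a pair with a small span.}
Put $D(x,z,w)\equiv T(x,z,w)+B(B(x,z),w)$.
This map is symmetric in $x,z$ and vanishes when an argument is $\mathbf1$.
Two uses of Lemma \ref{lem:generic} give $\rank D(\cdot,z,w)\le4r$ over $\KK$.
Choose $(z_0,w_0)$ of maximal rank. Let $V_1\ni\mathbf1$ be the kernel, $V_2$ a
complement, and $V_3$ the image of $D(\cdot,z_0,w_0)$.

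By Lemma \ref{lem:kernel}, each $x\in V_1$ extends to a kernel vector
$x+\epsilon_1x_1+\epsilon_2x_2+\epsilon_1\epsilon_2x_3+\cdots$ of
$D(\cdot,z_0+\epsilon_1z,w_0+\epsilon_2w)$, with $x_1,x_2,x_3\in V_2$.
The coefficient of $\epsilon_1$ gives $D(x_1,z_0,w_0)=D(x,z,w_0)$.
So $x_1=x_1(x,z)$ is bilinear, and $D(x,z,w_0)\in V_3$ for $x\in V_1$ and all $z$.
The coefficient of $\epsilon_1\epsilon_2$ gives
\[
 D(x,z,w)=D(x_1,z_0,w)+D(x_2,z,w_0)+D(x_3,z_0,w_0).
\]
If $z\in V_1$ as well, the last two terms lie in $V_3$.
Thus, for $x,z\in V_1$, the map $T(x,z,\cdot)$ modulo $V_3$ is a linear function of
$(B(x,z),x_1(x,z))$. Hence $\dim A(V_1,V_3^\perp)\le n+1+4r$, and both $V_1$ and
$V_3^\perp$ have codimension at most $4r$.

\emph{Step 2: an extremal pair.}
Choose $(W,\Lambda)$ with $\mathbf1\in W$ to minimize
\begin{equation}
 \dim A(W,\Lambda)+2\codim W+2\codim\Lambda.\label{eq:potential}
\end{equation}
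By specialization we can take the pair to be defined over $\FF_2$.
Write $A\equiv A(W,\Lambda)$, and define $\iota:W\to A$ and $\iota':A\to\Lambda^*$ by
$\iota(x)\equiv x\mathbf1$ and $\iota'(b)\equiv b\mathbf1$.
Then $\iota'(xz)=B(x,z)|_\Lambda$ and $\iota'\iota(x)=x|_\Lambda$, so
$\dim A\ge n+1-\codim W-\codim\Lambda$.
By Step 1, (\ref{eq:potential}) is at most $n+1+20r$.
It follows that $W$, $A$, and $\Lambda$ have dimension $n\pm O(r)$, and that $\iota$
and $\iota'$ have kernels and cokernels of dimension $O(r)$.

\emph{Step 3: five generic elements suffice.}
Put $y_0\equiv\mathbf1$. We claim that generic $y_1,\dots,y_5\in W$ satisfy
\begin{equation}
 \sum_sy_sW=A,\qquad \{b\in A:by_s=0\ \text{for all }s\}=\{0\}.\label{eq:generic}
\end{equation}
Let $\mathcal H$ be either $A^*$, regarded as a space of bilinear forms
$\beta(x,z)=\beta(xz)$ on $W\times W$, or $A$, regarded as a space of forms on
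$W\times\Lambda$. In both cases the claim says that no non-zero $\beta\in\mathcal H$
has $\beta(y_s,\cdot)=0$ for all $s$.

Suppose otherwise. Consider the tuples $y$ over $\KK$ at which the linear map
$\beta\mapsto(\beta(y_s,\cdot))_s$ has maximal rank, and the forms $\beta$ in its
kernel. Choose such a pair $(y,\beta)$ with $d\equiv\rank\beta\ge1$ as large as
possible. Let $\mathcal H_0$ be the space of forms in $\mathcal H$ that vanish on the
product of the left and right kernels of $\beta$.
The left kernel contains $\mathbf1$.
Replace $W$ by it and, in the second case, replace $\Lambda$ by the right kernel.
This lowers $\dim A$ by at least $\dim\mathcal H_0$ and raises the rest of
(\ref{eq:potential}) by at most $4d$. Minimality gives $\dim\mathcal H_0\le4d$.

Now take any $v_1,\dots,v_5\in W$. By Lemma \ref{lem:kernel}, $\beta$ extends to
$\beta(\epsilon)\in\mathcal H$ that is annihilated by $y_0$ and by all
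$y_s+\epsilon v_s$. By the choice of $d$, its rank is at most $d$ for all but finitely
many $\epsilon$. Lemma \ref{lem:kernel} then gives $\beta'(0)\in\mathcal H_0$.
Differentiation also gives $\beta'(0)(y_s,\cdot)=\beta(v_s,\cdot)$ for $1\le s\le5$.
The right sides fill a space of dimension $5d$, so $\dim\mathcal H_0\ge5d$.
This contradiction proves the claim.

Condition (\ref{eq:generic}) says that two matrices, whose entries are polynomials in
$y$ over $\FF_2$, have full rank. It therefore holds for every tuple with
algebraically independent coordinates.
In Steps 4 and 5, extend scalars to an algebraically closed field that contains two
such tuples $y,y'$, jointly algebraically independent.
Step 4 applies to $y$, to $y'$, and to their concatenation $(y,y')$.

\emph{Step 4: commuting operators.}
Let $\G$ be the space of tuples $g=(g_s)$ in $W$ with $g_sy_{s'}=g_{s'}y_s$ for all
$s,s'$. The equations with $s'=0$ have a solution space of dimension at least
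$n-O(r)$. On it, $\iota'(g_sy_{s'})=g_0y_sy_{s'}$ is symmetric in $s,s'$, so each
remaining equation takes values in $\ker\iota'$.
Hence $\dim\G\ge n-O(r)$. If $g_0=0$, then all $g_s$ lie in $\ker\iota$.
So $W_0\equiv\{g_0:g\in\G\}$ has codimension $O(r)$ in $W$.

For $g\in\G$ define an operator on $A$ by
$\hat g\bigl(\sum_sy_sv_s\bigr)\equiv\sum_sg_sv_s$. We have
\[
 \Bigl(\sum_sg_sv_s\Bigr)y_{s'}=\Bigl(\sum_sy_sv_s\Bigr)g_{s'},
\]
so (\ref{eq:generic}) shows that $\hat g$ is well defined and that
$\hat g(b)y_{s'}=bg_{s'}$.
For $g,h\in\G$,
\[
 g_sh_{s'}y_{s''}=g_{s''}h_{s'}y_s=g_{s''}h_sy_{s'}=g_{s'}h_sy_{s''},
\]
so $g_sh_{s'}=g_{s'}h_s$ by (\ref{eq:generic}). Therefore
$\hat g\hat h(y_sv)\,y_{s'}=h_sg_{s'}v=g_sh_{s'}v=\hat h\hat g(y_sv)\,y_{s'}$,
and $\hat g$ and $\hat h$ commute.

Let $\mathcal O$ be the unital algebra generated by these operators, and let
$\bar{\mathcal O}$ be its quotient by the annihilator of $b_0\equiv\iota(\mathbf1)$.
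Then $\dim\bar{\mathcal O}\le\dim A$.
We have $\hat g^2b_0=g_0g_0$, and $\iota'(g_0g_0)=B(g_0,g_0)|_\Lambda$.
The map $x\mapsto B(x,x)$ on the scalar extension of $\VV$ is semilinear and has the
same matrix as over $\FF_2$. So the squares in $\bar{\mathcal O}$ form a subspace of
dimension at least $n-O(r)$, and squaring has a kernel of dimension $O(r)$.
By Lemma \ref{lem:nil}, the nilradical has dimension $O(r)$.
Thus $\mathcal O$ has at least $n-O(r)$ distinct characters.

Each character has a non-zero generalized eigenspace in $A^*$, and
$\dim A^*\le n+O(r)$. Hence at least $n-O(r)$ of these spaces are one-dimensional.
We call them the \emph{simple lines} of the tuple. They are linearly independent.

\emph{Step 5: descent to $\FF_2$.}
The algebra of $(y,y')$ is contained in the commutative algebras of $y$ and of $y'$.
So each simple line of $(y,y')$ is a simple line of both.
It is therefore defined over the algebraic closures of both $\FF_2(y)$ and
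$\FF_2(y')$, whose intersection is $\overline{\FF}_2$.

Let $\mathcal B$ be the set of all simple lines of $y$ that are defined over
$\overline{\FF}_2$. It has $n\pm O(r)$ members.
It is stable under the Galois group of $\overline{\FF}_2$, because every automorphism
extends to one that fixes $y$.
If $\beta$ spans one of these lines and $\hat g$ has eigenvalue $\lambda_g$ on it, then
\[
 \beta(g_0,v)=\lambda_g\,\beta(\mathbf1,v)\quad\text{for all }v\in W.
\]
The lines with $\beta(\mathbf1,\mathbf1)=0$ vanish on $\iota(W_0)$, so there are
$O(r)$ of them. Discard them, and normalize the others by
$\beta(\mathbf1,\mathbf1)=1$. Then
\begin{equation}
 \beta(x,v)=\beta(x,\mathbf1)\beta(v,\mathbf1)\quad
 \text{for all }\beta\in\mathcal B,\ v\in W\label{eq:point}
\end{equation}
holds for $x\in W_0$. This system of linear equations in $x$ is Galois stable.
Its solution space $W_1$ is therefore defined over $\FF_2$, and it has codimension
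$O(r)$.

Return to $\FF_2$-points. Take one $\beta$ from each Galois orbit in $\mathcal B$,
and let $L_\beta$ be the field generated by its values on $A$.
The degree of $L_\beta$ is the size of the orbit.
Put $\cL\equiv\prod L_\beta$ and $\psi\equiv(\beta)_\beta:A\to\cL$.
The members of $\mathcal B$ are independent, so $\psi$ is onto, and its kernel has
dimension $O(r)$.
Extend $\psi\iota$ linearly from $W$ to $\VV^+$, and let $\phi$ be its restriction to
$\VV$. Its kernel and cokernel have dimension $O(r)$. Put $\VV'\equiv W_1\cap\VV$.

Fix $x\in\VV'$. The vectors $v\in W\cap\VV$ with $B(x,v)\in W$ form a subspace of
codimension $O(r)$, and for them $xv+\iota(B(x,v))\in\ker\iota'$.
So $xv=\iota(B(x,v))$ on a subspace of codimension $O(r)$.
There, (\ref{eq:point}) gives $\phi(B(x,v))=\psi(xv)=\phi(x)\phi(v)$.
\end{IEEEproof}

\subsection{Operators That Almost Commute with a Product of Fields}
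\label{sec:commutant}

\begin{lem}
\label{lem:commutant}
Let $\cL$ be a finite product of finite fields of characteristic $2$, and let $G$ be
an $\FF_2$-linear operator on $\cL$. Assume that $\rank[Ga+aG]\le r$ for all $a$ in a
subspace $P$ of codimension at most $r$.
Then $\rank[G+u]=O(r)$ for some $u\in\cL$.
\end{lem}
\begin{IEEEproof}
Write $[G,a]\equiv Ga+aG$ and extend scalars to $\KK$. The factors remain fields.
By Lemma \ref{lem:generic}, $\rank[G,a]\le2r$ for $a\in P$.
For arbitrary $a$, the space $\{v\in P:av\in P\}$ has codimension at most $2r$.
The factors on which it vanishes have total dimension at most $2r$.
Since $\KK$ is infinite, it contains an element $v$ that is non-zero in all the other
factors. From $[G,a]v=[G,av]+a[G,v]$, an identity of operators, we get
$\rank[G,a]\le6r$ for every $a$.

Let $\Tr$ be the sum of the traces of the factors.
Apply Lemma \ref{lem:kernel} at an element $a$ of maximal rank, and then specialize.
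We obtain subspaces $P_1,P_2\subset\cL$ over $\FF_2$, of codimension at most $6r$,
such that
\[
 \Tr\bigl(v_2\cdot[G,a](v_1)\bigr)=0\quad
 \text{for all }a\in\cL,\ v_1\in P_1,\ v_2\in P_2.
\]
Let $G^*$ be the adjoint of $G$ for the trace form. Since this form is
non-degenerate, $v_1\cdot G^*(v_2)=v_2\cdot G(v_1)$.
In each factor where some $v_2\in P_2$ is non-zero, $G$ therefore acts on $P_1$ as
multiplication by the component of $G^*(v_2)/v_2$.
These components define $u$, with $u=0$ in the remaining factors.
The remaining factors have total dimension at most $6r$, so $\rank[G+u]\le12r$.
\end{IEEEproof}

\end{document}
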